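# A UNIFORM BOUND ON THE NUMBER OF STATIONARY DISTRIBUTIONS OF ONE-DIMENSIONAL McKEAN-VLASOV EQUATIONS WITH POLYNOMIAL INTERACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study McKean-Vlasov stochastic differential equations on the real line with constant noise and with polynomial external and interaction potentials whose leading terms do not cancel. No convexity or symmetry is assumed. We prove that the number of stationary distributions, counted up to translation when the external force is constant, is bounded by a constant depending only on the degrees. The number of critical noise levels obeys a bound of the same kind. The constants are not effective. The main step is to show that the integrals $\int_{\mathbb R}x^je^{-P(x)}dx$, as functions of all the real coefficients of $P$, are definable in an o-minimal structure.

**Keywords and phrases:** McKean-Vlasov equation, Invariant distribution, Phase transition, Exponential integral, O-minimal structure, Stokes phenomenon.

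**AMS Classification.** 60J60, 82B26, 03C64, 34M40, 62M05.

**Contents.** 1. Introduction. 2. Probability preliminaries. 3. Number of stationary distributions. 4. Exponential integrals with polynomial phase. 5. Concluding remarks. 6. Proofs. 7. Appendix.

## 1. Introduction

A McKean-Vlasov equation describes one member of an infinite population whose members interact through their common law (McKean (1966)). On the real line, the standard model is

$$dX_t=-V'(X_t)\,dt-W'\star u_t(X_t)\,dt+\sigma\,d\beta_t,\qquad u_t=\mathcal L(X_t),\tag{1}$$

where $\beta$ is a Brownian motion. An ordinary nondegenerate diffusion on the line has at most one stationary distribution. Equation (1) may have several. They are the phases of the population, and their number varies with $\sigma$.

Inference over a long time interval starts from a description of these distributions. Genon-Catalot and Larédo (2022) estimate $W'$ from one stationary path when $V=0$ and $W'$ is an odd increasing polynomial with nonnegative coefficients. In their model the stationary distribution is unique once its mean is fixed. It is determined by finitely many moments, which solve a system of equations between integrals $\int x^je^{-P}$ having no closed form. Pavliotis and Zanoni (2022) allow general polynomial coefficients, and assume uniqueness in their convergence analysis. Without convexity, the first question is how many solutions this system can have.

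The available answers use special features. For quadratic $W$ there is a single scalar equation. Dawson (1983) found one or three solutions for the quartic double well, and Qu *et al.* (2024) deduce finiteness from the scalar equation. For convex interactions of higher degree, Herrmann and Tugaut (2010) and Tugaut (2013) count the stationary distributions of a double well at small noise, under further conditions. Local bifurcations are studied by Hu and Liu (2026), and numerical methods by Carrillo *et al.* (2026). In general convergence theorems, discreteness of the set of stationary distributions appears as a hypothesis (see *e.g.* Duong and Tugaut (2018)).

We answer the question in the uniform form that Hilbert's sixteenth problem takes for limit cycles. If $V$ and $W$ have degree at most $n$ and their leading terms do not cancel, then (1) has at most $\mathcal N(n)$ stationary distributions, up to translation when $V'$ is constant. The bound holds for all coefficients and all $\sigma>0$ (Theorem 1).

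The uniformity cannot come from compactness, because $\sigma$ may tend to zero while wells merge or separate at arbitrary relative speeds. We obtain it by proving that the integrals $\int x^je^{-P}$ are definable in an o-minimal structure, jointly in all the real coefficients of $P$ (Theorem 2). This question also arises for partition functions of zero-dimensional field theories (Douglas *et al.* (2022)). The cases known to us, such as those of Grimm *et al.* (2025), concern special families and use Pfaffian functions (Wilkie (1999)) or multisummable series (van den Dries and Speissegger (2000)). Commelin *et al.* (2020) treat individual exponential periods rather than their dependence on parameters. For general $P$, real critical values obstruct Borel summation along the real axis, and complex critical values come arbitrarily close to that direction.

Our proof builds on several known ideas.

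- A theorem of Lion (2002) reduces o-minimality to the finiteness of the set of nondegenerate solutions of each square system.
- We exclude infinite sequences of solutions by a valuation inequality, of the type used by Wilkie (1996) for the exponential function. This inequality (Proposition 4) is the central new step.
- Its proof uses a transversality statement, obtained by the method of Ax (1971) and Blázquez-Sanz *et al.* (2021).
- It also uses a quasi-analyticity statement drawn from the Stokes phenomenon. This phenomenon was applied to o-minimality, for solutions of ordinary differential equations, by Rolin *et al.* (2007).

Section 2 sets up the stationary equation and Section 3 states the main results. Section 4 presents the properties of exponential integrals on which they rest. Section 5 lists open points. All proofs are in Section 6, and the classical theorems we use are recalled in Section 7.

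## 2. Probability preliminaries

### 2.1. Assumptions

- **[H1]** $V$ and $W$ are real polynomials of degree at most $n$, and $\sigma>0$.
- **[H2]** $\deg(V+W)=\max(\deg V,\deg W)$. We call this degree $d$.

Assumption [H2] holds when the degrees differ, when both leading coefficients are positive, and when $V=0$. The potential $W$ need not be even.

### 2.2. Stationary distributions

Put $w=\deg W$. A stationary distribution is a probability $u$, with finite moments up to order $w-1$, for which (1) has a solution with $u_t=u$ for all $t$. If $w\le1$, the drift does not depend on the law and there is at most one. Let $w\geq2$. For $m=(m_1,\dots,m_{w-1})$ and $m_0=1$, set

$$P_m(x)=\frac2{\sigma^2}\Big(V(x)+\sum_{j=0}^{w-1}\frac{(-1)^jm_j}{j!}W^{(j)}(x)\Big).$$

If $u$ has moments $m$, the drift is $-\frac{\sigma^2}2P_m'$. By [H2], $P_m$ has degree $d$ and its leading coefficient does not depend on $m$. The map $m\mapsto P'_m$ is affine and injective.

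An invariant probability of a one-dimensional diffusion is its normalized speed measure, so $u\propto e^{-P_m}$. Hence there is no stationary distribution unless $d$ is even and the leading coefficient is positive. In that case stationary distributions correspond one-to-one to the real solutions of

$$m_j\int_{\mathbb R}e^{-P_m}dx=\int_{\mathbb R}x^je^{-P_m}dx,\qquad1\le j\le w-1.\tag2$$

When $V'$ is constant, all translates of a stationary distribution are stationary. We then add the equation $m_1=0$, which amounts to counting up to translation. The solution set is denoted by $\mathcal S(V,W,\sigma)$.

### 2.3. Definable sets

Given a family of real functions, a subset of $\mathbb R^k$ is *definable* if it is obtained from their graphs and from semialgebraic sets by finitely many products, Boolean operations and projections. The family generates an *o-minimal structure* if every definable subset of $\mathbb R$ is a finite union of points and intervals.

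## 3. Number of stationary distributions

### 3.1. Main results

**Theorem 1.** *For every $n$ there is an integer $\mathcal N(n)$ such that, under [H1]-[H2], equation (1) has at most $\mathcal N(n)$ stationary distributions. They are counted up to translation when $V'$ is constant.*

For even $d\ge2$, $j\ge0$ and $p\in\mathbb R^d$, let

$$M_{d,j}(p)=\int_{\mathbb R}x^j\exp\Big(-x^d-\sum_{l=0}^{d-1}p_lx^l\Big)dx.$$

**Theorem 2.** *The functions $M_{d,j}$, for all even $d\ge2$ and all $j\ge0$, generate an o-minimal structure.*

The exponential and the logarithm are definable in this structure, since $M_{2,0}(p_0,0)=\sqrt\pi e^{-p_0}$.

### 3.2. Phase transitions and likelihood

For even $W$, the free energy of a density $u$ is $\frac{\sigma^2}2\int u\log u+\int Vu+\frac12\int(W\star u)u$.

**Corollary 1.** *There is an integer $\mathcal N'(n)$ with the following property. For $V,W$ satisfying [H1]-[H2], one can remove at most $\mathcal N'(n)$ values of $\sigma$ so that, on each remaining interval, the stationary distributions (centered if $V'$ is constant) form finitely many disjoint branches with moments of class $C^1$ in $\sigma$. If $W$ is even, the ordering of the branches by free energy is constant on each interval.*

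Thus bifurcations and first order transitions are both bounded in number. In particular they cannot accumulate at $\sigma=0$.

**Corollary 2.** *Let $V=0$ and $W'(x)=\sum_{j<k}f_{2j+1}x^{2j+1}$, where $\mathbf f$ ranges over a semialgebraic set $\Theta\subset(0,\infty)\times[0,\infty)^{k-1}$. For a centered stationary path observed continuously, the number of strict local maxima in $\Theta$ of the log-likelihood given $X_0$ is bounded by a constant depending only on $k$ and $\Theta$.*

### 3.3. Examples

- **Example 1.** In the model of Genon-Catalot and Larédo (2022), give the coefficients $f_{2j+1}$ arbitrary signs. There are at most $\mathcal N(2k)$ stationary distributions with a given mean.
- **Example 2.** Some restriction on the potentials is needed. Take $V=0$, $W(x)=2\log|x|$ and $\sigma^2=2$. Every Cauchy density $u(x)=a/(\pi(a^2+x^2))$ satisfies $W\star u=\log(a^2+x^2)$, hence $u\propto e^{-W\star u}$.
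- **Example 3.** Theorem 2 fails for complex coefficients, since $e^{-p_0}$ is periodic along the imaginary axis. The proof must therefore use that $P$ is real, although it works with complex contours.

## 4. Exponential integrals with polynomial phase

### 4.1. Periods

Let $P$ be a complex polynomial of degree $d\ge2$ with leading term $(ax)^d$. Its *valleys* $e_l$, $l\in\mathbb Z/d\mathbb Z$, are the directions $\arg(ax)=2\pi l/d$. Let $E$ be the space of complex combinations $\sum n_le_l$ with $\sum n_l=0$. A contour from valley $l$ to valley $l'$ represents $e_{l'}-e_l$.

Each $e\in E$ defines a linear form $y[q]=\int_eq\,e^{-P}dx$ on polynomials. Writing $\mathrm d$ for the differential with respect to the coefficients, we have

$$y[g'-P'g]=0,\qquad \mathrm d(y[q])=y[\mathrm dq-q\,\mathrm dP].\tag3$$

The first identity expresses every moment $y_j=y[x^j]$ linearly in terms of $y_0,\dots,y_{d-2}$. Let $Y(P):E\to\mathbb C^{d-1}$ send $e$ to $(y_0,\dots,y_{d-2})$. Then $\mathrm dY=AY$, where $A$ is a matrix of rational one-forms with poles only on $a=0$.

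**Lemma 1.** *In a fixed basis of $E$,*
$$\det Y(P)=C_d\,a^{-d(d-1)/2}\exp\Big(-\sum_{P'(z)=0}P(z)\Big),$$
*where $C_d\neq0$ and critical points are counted with multiplicity.*

For a finite family $(P_\nu)$, the symbols $E,Y,A$ denote the direct sums.

### 4.2. Gradings along a curve

A *meromorphic family* is a finite family $P_\nu(s)$ whose coefficients, critical points and numbers $a_\nu\not\equiv0$ are meromorphic germs at $s=0$. Let $\Lambda=s^{-1}\mathbb C[s^{-1}]$, and let $\Lambda_0\subset\Lambda$ be the set of polar parts of the critical values.

Fix $s_1>0$ so small that $\lambda(s_1)$ has the sign of the leading coefficient of $\lambda$, for each nonzero $\lambda\in\Lambda_0\cup(\Lambda_0-\Lambda_0)$ with real coefficients. Define the *height*

$$h_s(\lambda)=\operatorname{Im}\lambda(s)-\operatorname{Re}\lambda(s_1).$$

It is additive in $\lambda$. Call $s$ *regular* if the elements of $\Lambda_0$ have distinct heights. Small positive $s$ are regular, and each circle $|s|=r$ has only finitely many nonregular points.

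For $\lambda\in\Lambda_0$, let $\Delta_\lambda$ be the closed disc with center $\operatorname{Re}\lambda(s)+ih_s(\lambda)$ and a fixed large radius. For small $s$ these discs are far apart, and the interior of $\Delta_\lambda$ contains the critical values with polar part $\lambda$.

For regular $s$, let $\ell_\lambda$ be the horizontal half-line from the rightmost point of $\Delta_\lambda$ to $+\infty$, with each chord of another disc replaced by the shorter boundary arc. Consider the loop that comes from $+\infty$ along $\ell_\lambda$, circles $\Delta_\lambda$ and returns. Lifting it through each $P_\nu$ gives a permutation $\pi_\lambda$ of the valleys. Put

$$E_\lambda=\operatorname{span}\{e_l-\pi_\lambda e_l\}.$$

These are the steepest descent contours of Pham (1983), grouped by polar part.

**Lemma 2.** *For small $s$ the following hold.*

*(i) At regular $s$, $E=\bigoplus E_\lambda$, and $\dim E_\lambda$ is the number of critical points over $\Delta_\lambda$. This grading is locally constant and takes finitely many values.*

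*(ii) Let $(E_\lambda)$ and $(E'_\lambda)$ be the gradings on the two sides of a nonregular point $s$ of a circle. There is an automorphism $\Phi$ of $E$ with $\Phi E_\lambda=E'_\lambda$ and*
$$(\Phi-1)E_\lambda\subset\bigoplus\{E_\mu:\ h_s(\mu)=h_s(\lambda),\ \operatorname{Re}\mu(s)>\operatorname{Re}\lambda(s)\}.$$

*(iii) Let $X(s)$ equal $e^{\lambda(s)}Y(s)$ on $E_\lambda$. Then $\|X(s)\|+\|X(s)^{-1}\|\le|s|^{-C}$ at regular $s$.*

The gradings, the maps $Y,X,\Phi$, and properties (ii)-(iii) pass to tensor and exterior powers. The next statement is a version, for the heights $h_s$, of the functoriality of Stokes gradings (see van der Put and Singer (2003), Boalch (2021)).

**Proposition 1.** *Let $S$ be a subspace of a finite direct sum of tensor powers of $E$. Suppose that $Y(s)S$ is spanned by meromorphic vector germs. Then $S$ is a graded subspace at every small regular $s$, and the dimensions of its graded pieces are constant on each small circle.*

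### 4.3. Steepest descent integrals

Fix $d$, a polynomial $P_0$ with $2\le\deg P_0\le d$, and points $x_\pm\in\mathbb C$ such that neither of the numbers $\operatorname{Im}P_0(x_\pm)$ is the imaginary part of a critical value of $P_0$. For a small $c>0$, let $\Omega$ be the set of polynomials $P$ of degree at most $d$ such that

$$\|P-P_0\|<c,\qquad|\operatorname{Im}(\varphi-P(x_\pm))|>c\quad\text{for every critical value }\varphi\text{ of }P.$$

We take $c$ so small that $P_0\in\Omega$, and that $\deg P\ge2$ and $|P'(x_\pm)|>c$ on $\Omega$.

For $P\in\Omega$, lift the two half-lines $P(x_\pm)+\mathbb R_+$ through $P$, starting at $x_\pm$. Join the lifts by the segment from $x_-$ to $x_+$. This gives a contour $\Gamma_P$, and we set

$$J_P[q]=\int_{\Gamma_P}q\,e^{-P}dx.$$

Among polynomials of a fixed degree, the valleys reached by $\Gamma_P$ vary continuously. So $J_P$ is locally one of the periods of Section 4.1.

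**Lemma 3.** *For each polynomial $q$ and each $N\ge0$ there is $C$ such that, for all $P,Q\in\Omega$,*

$$\Big|J_Q[q]-\sum_{l<N}\frac1{l!}J_P[q\,(P-Q)^l]\Big|\le C\|P-Q\|^N.$$

**Proposition 2.** *Let $(P_\nu(s))$ be a meromorphic family with holomorphic coefficients. Let $\Omega_\nu$ be a set as above, built on $P_\nu(0)$, and suppose that $P_\nu(s)\in\Omega_\nu$ for small $s>0$. Suppose also that, as $s\downarrow0$, each critical value $\varphi(s)$ of $P_\nu(s)$ either satisfies $|\operatorname{Im}\varphi(s)|\to\infty$ or has imaginary part smaller than those of both half-lines.*

*Let $f(s)$ be a polynomial in the $J_{P_\nu(s)}[x^j]$ with meromorphic coefficients. If $f$ and all its derivatives tend to $0$ as $s\downarrow0$, then $f\equiv0$.*

### 4.4. Transversality

Let $F$ be a finitely generated field over $\mathbb C$ containing the coefficients, critical points and numbers $a_\nu$ of polynomials $P_\nu\in F[x]$. Let $B$ be a smooth affine variety with function field $F$, on which these elements are regular and the $a_\nu$ do not vanish. Then $Y$ is single-valued and invertible on $B$.

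By (A3), after a finite extension of $F$ and shrinking $B$, we can write $Y=TY_1$. Here $T$ is regular and invertible, and $Y_1$ is a holomorphic map from $B$ to a connected algebraic group $G\subset GL(E)$, with graph Zariski dense in $B\times G$. Let $\mathfrak g$ be the Lie algebra of $G$.

For a vector $m$ with entries in $F$, put $\nabla m=\mathrm dm-Am$ and $\hat m=T^{-1}m$. All derivations in this paper are $\mathbb C$-linear.

**Proposition 3.** *Suppose that the only elements of $F$ killed by all derivations $D$ with $\nabla_Dm=0$ are the constants. Then $\hat m$ generically takes its values in a single orbit $Gc$, and $D\mapsto T^{-1}\nabla_Dm$ maps the derivations of $F$ onto the tangent space $(F\otimes\mathfrak g)\hat m$ of this orbit.*

### 4.5. A valuation inequality

Let ${}^*\mathbb C$ be the ultrapower of $\mathbb C$ along a nonprincipal ultrafilter on $\mathbb N$. An element is *finite* if its modulus is bounded by an integer. It then has a standard part $\operatorname{st}x\in\mathbb C$. Ordinary sets and functions are extended to ${}^*\mathbb C$ without change of notation.

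A polynomial $P\in{}^*\mathbb C[x]$, together with points $x_\pm\in\mathbb C$, is *admissible* if:

- its coefficients are finite, and $P_0=\operatorname{st}P$ has degree at least $2$;
- every critical value $\varphi$ of $P$ with finite imaginary part satisfies $\operatorname{st}(\operatorname{Im}\varphi)<\operatorname{Im}P_0(x_\pm)$.

Then $P\in\Omega$ for a suitable $c$. So $J_P$ is defined, and its moments are finite by Lemma 3.

Let $K\subset{}^*\mathbb C$ be algebraically closed and of finite transcendence degree over $\mathbb C$. Let $\operatorname{rk}K$ be the dimension over $\mathbb Q$ of $\{\log|x|:x\in K^\times\}$ modulo finite numbers. It is at most the transcendence degree.

**Proposition 4.** *Suppose that $K$ contains the coefficients and the moments $J_{P_\nu}[x^j]$ of finitely many admissible polynomials. Call a derivation $D$ of $K$ compatible if*

$$D(J_{P_\nu}[q])=J_{P_\nu}[Dq-q\,DP_\nu]\qquad\text{for all }\nu\text{ and }q\in K[x].\tag4$$

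*The compatible derivations form a $K$-vector space of dimension at least $\operatorname{rk}K$.*

### 4.6. Rigidity

**Proposition 5.** *Let $d$ be even and let $P_s=x^d+\sum_{l=1}^{d-2}p_l(s)x^l$ be a holomorphic germ with $\int_{\mathbb R}e^{-P_0}\ne0$. If all the ratios $\int_{\mathbb R}x^je^{-P_s}/\int_{\mathbb R}e^{-P_s}$ are algebraic over $\mathbb C(p_1,\dots,p_{d-2})$, then $P_s$ is constant.*

## 5. Concluding remarks

For one-dimensional polynomial models satisfying [H2], the degrees alone bound the number of phases and the number of phase transitions. Theorem 2 also applies to any other quantity defined from finitely many stationary moments by algebraic operations, exponentials and logarithms.

The proof argues by contradiction in an ultrapower and gives no value for $\mathcal N(n)$. Finding its order of growth is a natural next question. We have not treated cancelling leading terms, nor dimensions greater than one, where rotations can produce continua of stationary distributions.

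## 6. Proofs

**Proof of Lemma 1.** The substitution $x\mapsto x/a$ reduces us to $a=1$. Let $\dot P$ have degree at most $d-1$. For $j\le d-2$, divide $x^j\dot P=gP'+q$ with $\deg g\le j$ and $\deg q\le d-2$. By (3), $\dot y_j=-y[q+g']$, and $\deg g'<j$.

So the trace of $A(\dot P)$ is minus the trace of multiplication by $\dot P$ on $\mathbb C[x]/(P')$. This equals $-\sum\dot P(z)$, the derivative of $-\sum P(z)$. Liouville's formula gives the stated form.

At $P=x^d$, the $j$-th moment of $\sum n_le_l$ is $d^{-1}\Gamma(\frac{j+1}d)\sum_ln_le^{2\pi il(j+1)/d}$. Fourier inversion shows that $Y$ is injective on $E$, so $C_d\ne0$. □

**Proof of Lemma 2.** It suffices to treat one polynomial.

(i) By the maximum principle, the components of $P^{-1}(\Delta_\lambda)$ are discs. Their boundaries correspond to the cycles of $\pi_\lambda$, and a component of degree $l$ contains $l-1$ critical points. This gives $\dim E_\lambda$. These dimensions add up to $d-1$.

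The identity $1-\pi\pi'=(1-\pi)+(1-\pi')-(1-\pi)(1-\pi')$ shows that

$$\operatorname{im}(1-\eta)\subset\sum_{\mu\in I}E_\mu\quad\text{for every word }\eta\text{ in the }\pi_\mu^{\pm1},\ \mu\in I.\tag5$$

The paths $\ell_\lambda$ may share arcs but do not cross. So the product of the $\pi_\lambda$, ordered by height, is the monodromy at infinity, a $d$-cycle. By (5) the $E_\lambda$ span $E$, and the sum is direct by dimension. The permutations are locally constant at regular $s$, and there are finitely many possibilities for them.

(ii) The two paths $\ell_\lambda$ differ only in the side on which they pass the discs of the same height lying to the right of $\Delta_\lambda$. Hence $\pi'_\lambda=\eta_\lambda\pi_\lambda\eta_\lambda^{-1}$, where $\eta_\lambda$ is a word in the permutations of those discs. Put $\Phi=\eta_\lambda$ on $E_\lambda$ and apply (5).

(iii) The space $E_\lambda$ is spanned by lifts of the loop defining $\pi_\lambda$. On such a lift put $t=P(x)$. Then $|x|\le|s|^{-C}(1+|t-\lambda(s)|)$, and
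$$\int x^je^{-P}dx=\frac1{j+1}\int x^{j+1}e^{-t}dt.$$
Since only finitely many bases occur, this bounds $X$. By Lemma 1 and (i), $|\det X|\ge|s|^{C}$, which bounds $X^{-1}$. □

**Proof of Proposition 1.** Let $\mathbf n$ be the exterior product of a basis of $S$. The subspace $S$ is graded if and only if $\mathbf n$ is homogeneous.

By assumption $Y\mathbf n=g(s)v(s)$, with $v$ a meromorphic vector and $g$ a scalar function, holomorphic and nonzero on a punctured disc. The differential equation of $Y$ shows that $g'/g$ is meromorphic at $0$. So $g$ is the product of a meromorphic germ and $e^{-\lambda_*}$, for some $\lambda_*\in\Lambda$.

Let $\mathcal A(s)$ be the set of $\lambda$ such that $\mathbf n$ has a nonzero component of degree $\lambda_*+\lambda$. These sets lie in a fixed finite set. By Lemma 2(i), the nonzero components are bounded below. Lemma 2(iii) then gives

$$\operatorname{Re}\lambda(s)\ge-C\log(1/|s|)\qquad\text{for }\lambda\in\mathcal A(s).\tag6$$

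Fix a small circle $|s|=r$ and suppose that some $\mathcal A(s)$ on it contains a nonzero element. Among all such elements choose $\lambda$, with leading term $bs^{-k}$, so that $(k,|b|)$ is lexicographically minimal. Moving $s$ slightly, we may assume $h_s(\lambda)\neq0$. We treat $h_s(\lambda)>0$. The other case is symmetric.

By (6), the argument of $bs^{-k}$ lies in $[-o(1),\pi/2+o(1)]$, where $o(1)$ refers to $r\to0$. Move $s$ along the circle so that this argument increases to $3\pi/4$. We claim that $\mathcal A(s)$ always contains an element with leading term $bs^{-k}$ and positive height.

The height of such an element cannot decrease to $0$. Indeed it can vanish only when the argument is $o(1)$, and there it is increasing.

It remains to cross a nonregular point. Let $\lambda$ be the current element. Among the elements of $\mathcal A$ before the crossing that have the same height as $\lambda$ at that point, let $\lambda'$ have the least real part. By Lemma 2(ii), $\lambda'$ still belongs to $\mathcal A$ after the crossing. It is nonzero because its height is positive. Moreover

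$$\operatorname{Im}\lambda'=\operatorname{Im}\lambda+O(1),\qquad-C\log(1/r)\le\operatorname{Re}\lambda'\le\operatorname{Re}\lambda.$$

Thus $|\lambda'|\le|\lambda|+o(r^{-k})$. By minimality, $\lambda'$ has the same pair $(k,|b|)$. The last display then forces $\lambda'=\lambda+o(r^{-k})$, so $\lambda'$ has leading term $bs^{-k}$. This proves the claim.

At argument $3\pi/4$, the claim contradicts (6). Hence $\mathbf n$ is homogeneous.

Finally, by Lemma 2(ii), the gradings on the two sides of a nonregular point split the same filtration, obtained from a total order refining that of the real parts. So the graded pieces of $S$ have the same dimensions on both sides. □

**Proof of Lemma 3.** Let $x_P(t)$ be the branch defined by $P(x_P(t))=P(x_\pm)+t$ and $x_P(0)=x_\pm$. It is holomorphic on the strip $|\operatorname{Im}t|<c$. Around $t$, it extends univalently to the disc of radius $\rho(t)=\min_\varphi|t+P(x_\pm)-\varphi|$.

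Bieberbach's inequality gives $|x_P''/x_P'|\le4/\rho$. On $|\operatorname{Im}t|\le c/2$ we have $\rho\ge c/2$, and there are at most $d-1$ critical values. So the integral of $1/\rho$ from $0$ to $t$ is $O(\log(2+|t|))$. Uniformly in $P\in\Omega$, we obtain

$$|x_P(t)|+|x_P'(t)|\le C(1+|t|)^{C},\qquad|\operatorname{Im}t|\le c/2.\tag7$$

All moments are therefore bounded on $\Omega$, and we may assume that $\eta=\|P-Q\|$ is small and positive.

Cut $\Gamma_P$ at $t_*=\eta^{-\alpha}$, with $\alpha>0$ so small that $|P-Q|\le\eta^{1/2}$ on the truncated contour. For $t\le t_*$ we have $Q(x_P(t))-Q(x_\pm)=t+O(\eta^{1/2})$, which stays in the strip. Uniqueness of lifts gives $x_P(t)=x_Q(t+O(\eta^{1/2}))$.

By (7), $J_Q[q]$ then differs from the integral of $qe^{-Q}$ over the truncated $\Gamma_P$ by $O(t_*^Ce^{-t_*})$. Expand $e^{P-Q}$ to order $N$ on this contour. By (7), the remainder contributes $O(\eta^N)$, and restoring the tails of $\Gamma_P$ costs $O(t_*^Ce^{-t_*})=O(\eta^N)$. □

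**Proof of Proposition 2.** Take the discs so large that $\Delta_0$ contains the images of the segments $[x_-,x_+]$. We first show that $\Gamma_{P_\nu(s)}\in E_0$ for small $s>0$.

Consider a polar part $\lambda\ne0$. If $|\operatorname{Im}\lambda|\to\infty$ or $\operatorname{Re}\lambda\to-\infty$, its disc is far from $\ell_0$ and from the half-lines. Otherwise $\lambda$ has real coefficients and a positive leading coefficient, so $h_s(\lambda)<0$. Then $\ell_0$ passes above the critical values in $\Delta_\lambda$, and by assumption so do the half-lines.

Outside $\Delta_0$, the half-lines can thus be deformed to $\ell_0$ without crossing a critical value. The two ends of $\Gamma_{P_\nu(s)}$ are reached from the same component of $P_\nu^{-1}(\Delta_0)$. They belong to the same cycle of $\pi_0$, as required.

Write $f=\langle Q_0(s),Y(s)\gamma\rangle$. Here $\gamma$ is a constant vector of degree $0$ in a sum of tensor powers of $E$, and $Q_0$ is a meromorphic linear form. The differential equation provides meromorphic forms $Q_l$ with $\partial_s^l\langle Q_0,Ye\rangle=\langle Q_l,Ye\rangle$ for all $e$. Let $Q_0,\dots,Q_{k-1}$ be a basis of their span over the meromorphic germs.

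Put $S=\{e:\langle Q_0,Ye\rangle\equiv0\}$. By uniqueness for linear differential equations, $Y(s)S=\bigcap_{l<k}\ker Q_l(s)$ for small $s\ne0$. Proposition 1 shows that $S$ is graded. Hence $XS=YS$, and also $X\gamma=Y\gamma$. Therefore

$$\operatorname{dist}(\gamma,S)\le\|X^{-1}\|\operatorname{dist}(Y\gamma,YS)\le s^{-C}\max_{l<k}|f^{(l)}(s)|.$$

Each $f^{(l)}$ is $O(s^N)$ for all $N$. So $\gamma\in S$, that is, $f\equiv0$. □

**Proof of Proposition 3.** Let $\alpha=\mathrm dY_1\,Y_1^{-1}$, a regular $\mathfrak g$-valued form. Then $T^{-1}\nabla m=\mathrm d\hat m-\alpha\hat m$. Let $\mathcal D$ be the set of derivations with $\nabla_Dm=0$.

Extend each $D\in\mathcal D$ to the coordinate ring $F[G]$ by $Dg=\alpha(D)g$, and divide by a maximal $\mathcal D$-stable proper ideal. By (A3), the quotient is a domain whose fraction field $F'$ has constants $\mathbb C$. We obtain $g\in G(F')$. The vector $c=g^{-1}\hat m$ is killed by $\mathcal D$, so it is constant. This proves the first assertion.

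Put $\omega=g^{-1}(\mathrm dg-\alpha g)$, a $\mathfrak g$-valued form on a smooth affine model $B'$ of $F'$. Since $\mathrm d\hat m-\alpha\hat m=g\omega c$, it suffices to show that $\omega$ is generically onto $\mathfrak g$.

We have $\omega=k^{-1}\mathrm dk$, where $k=Y_1^{-1}g$ is a single-valued holomorphic map $B'\to G$. So $\mathrm d\omega=-\omega\wedge\omega$. Also $\omega(D)=0$ for $D\in\mathcal D$. By Cartan's formula, the Lie derivative of $\omega$ along $D$ vanishes.

Apply these Lie derivatives to a shortest $F'$-linear relation between components of $\omega$, normalized to have a coefficient $1$. All its coefficients must be constant. Thus components that are independent over $\mathbb C$ are independent over $F'$. It follows that $\omega$ is generically onto a constant subspace $\mathfrak h\subset\mathfrak g$. The equation for $\mathrm d\omega$ shows that $\mathfrak h$ is a Lie subalgebra.

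Let $G_1\subset G$ be a connected algebraic subgroup whose Lie algebra $\mathfrak g_1$ contains $\mathfrak h$. Consider the map $B'\times G_1\to B\times G$, $(b',g_1)\mapsto(b(b'),g(b')g_1)$. At a generic point, the image of its differential is the set of tangent vectors on which $g^{-1}(\mathrm dg-\alpha g)$ belongs to $\mathfrak g_1$. So the Zariski closure of the image contains an open piece of a right translate of the graph of $Y_1$. Such a piece is Zariski dense, hence $G_1=G$. By (A4), $\mathfrak h\supset[\mathfrak g,\mathfrak g]$.

Let $\ell$ be a linear form on $\mathfrak g$ vanishing on $\mathfrak h$. By (A4), we can write $\ell=\mathrm d\chi_0+\sum c_i\,\mathrm d\chi_i$. Here $\chi_0$ is an additive character, the $\chi_i$ are multiplicative characters, and the $c_i\in\mathbb C$ are independent over $\mathbb Q$.

The algebraic form $\mathrm d\chi_0(\omega)=\mathrm d(\chi_0\circ k)$ has zero periods. The forms $\mathrm d\chi_i(\omega)=\mathrm d\log(\chi_i\circ k)$ have periods in $2\pi i\mathbb Z$. As $\ell(\omega)=0$, all these periods vanish. By (A5), each of these forms is the differential of an element of $F'$. That element is killed by $\mathcal D$, so it is constant.

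Hence $\mathfrak h$ lies in the Lie algebra of the kernel of each character. By the argument on $G_1$, each character is trivial. So $\ell=0$ and $\mathfrak h=\mathfrak g$. □

**Proof of Proposition 4.**

*Step 1: scales.* Choose positive infinitesimals $\varepsilon_1,\dots,\varepsilon_N$, moduli of elements of $K$, such that each ratio $\log\varepsilon_{i+1}/\log\varepsilon_i$ is infinite and the modulus of each nonzero infinitesimal of $K$ lies between two positive powers of some $\varepsilon_i$. For $0\le i<N$, put

$$O_i=\{x:|x|\le\varepsilon_{i+1}^{-1/l}\text{ for all }l\geq1\},\qquad\mathfrak m_i=\{x:|x|\le\varepsilon_{i+1}^{1/l}\text{ for some }l\geq1\},$$

where $l$ runs over ordinary integers. Put $O_N={}^*\mathbb C$ and $\mathfrak m_N=0$. Each $O_i$ is a valuation ring with maximal ideal $\mathfrak m_i$.

The fields $k_i=(K\cap O_i)/(K\cap\mathfrak m_i)$ are algebraically closed and of finite transcendence degree, with $k_0=\mathbb C$ and $k_N=K$. The polynomials $P_\nu$ and their moments have residues $\bar P_\nu$ and $\bar m_{\nu,j}$ in $k_i$. So compatibility makes sense for derivations of $k_i$.

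For $i\geq1$, let $\mathcal R_i$ be Robinson's field: the ring of elements bounded by some power of $1/\varepsilon_i$, modulo those smaller than every power of $\varepsilon_i$. It is algebraically closed and contains $k_i$. It carries the real valuation $\operatorname{val}x=\operatorname{st}(\log|x|/\log\varepsilon_i)$, with residue field $O_{i-1}/\mathfrak m_{i-1}$. The residue field of the subfield $k_i$ is $k_{i-1}$. If $r_i=\dim_{\mathbb Q}\operatorname{val}(k_i^\times)$, then $\operatorname{rk}K=\sum r_i$.

A *lift* of $k_i$ is a $\mathbb C$-embedding $\iota:k_i\to O_i$ that is a section of the residue map. Any choice of representatives of a transcendence basis extends to a unique lift.

For any lift, $\iota\bar P_\nu$ is admissible with the same points $x_\pm$. Indeed its critical points lie in $O_i$ and are congruent modulo $\mathfrak m_i$ to critical points of $P_\nu$, so the same holds for its critical values. Lemma 3 gives

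$$J_{\iota\bar P_\nu}[x^j]\equiv\iota\bar m_{\nu,j}\pmod{\mathfrak m_i}.\tag8$$

We prove two statements by induction.

- $(D_i)$ The compatible derivations of $k_i$ form a space of dimension at least $r_1+\dots+r_i$, and their common kernel is $\mathbb C$.
- $(L_i)$ There is a lift of $k_i$ for which (8) is an equality.

Both hold for $i=0$, by Lemma 3. The proposition follows from $(D_N)$. Compatibility is a linear condition over $k_i$, so to prove $(D_i)$ we may use derivations with values in a larger field.

*Step 2: $(D_{i-1})$ and $(L_{i-1})$ imply $(D_i)$.* Let $\iota$ be the lift given by $(L_{i-1})$. By (A6), $\iota k_{i-1}$ lies in a coefficient field $\kappa$ of $\mathcal R_i$, and $\mathcal R_i$ embeds over $\kappa$ in the Hahn field $\kappa((t^{\mathbb R}))$.

Write $P_\nu=Q_\nu-\delta_\nu$ with $Q_\nu=\iota\bar P_\nu$. The coefficients of $\delta_\nu$ have positive valuation. By Lemma 3,

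$$J_{P_\nu}[x^j]=\sum_{l\ge0}\frac1{l!}J_{Q_\nu}[x^j\delta_\nu^l],\tag9$$

with convergence in the valuation topology. The moments of $Q_\nu$ lie in $\iota k_{i-1}$.

Consider two kinds of derivations of $\kappa((t^{\mathbb R}))$.

- Take a basis $(D_a)$ of the compatible derivations of $k_{i-1}$. Transport it by $\iota$, extend it to $\kappa$, and let it act on coefficients.
- For an additive map $\chi:\mathbb R\to\mathbb C$, let $D_\chi$ be $\kappa$-linear and act termwise by $D_\chi t^\rho=\chi(\rho)t^\rho$.

None of them lowers the valuation, and all satisfy (4) for the $Q_\nu$. Differentiating (9) term by term shows that they satisfy (4) for the $P_\nu$.

If $x\in k_i$ is killed by all of them, the choice $\chi(\rho)=\rho$ gives $x\in\kappa$. Its residue lies in $k_{i-1}$, so $x\in\iota k_{i-1}$. Then $x\in\mathbb C$ by $(D_{i-1})$.

Next choose $\chi_1,\dots,\chi_{r_i}$ dual to a basis of $\operatorname{val}(k_i^\times)$. Suppose that $\sum f_aD_a+\sum g_bD_{\chi_b}$ vanishes on $k_i$, with the smallest valuation of a coefficient equal to $0$. Apply this relation to elements of nonnegative valuation and take residues. The $D_{\chi_b}$ contribute nothing, so all $f_a$ have residue $0$.

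Now apply it to any $x\in k_i^\times$, divide by $x$, and take residues. This gives $\sum\bar g_b\chi_b(\operatorname{val}x)=0$, so all $g_b$ have residue $0$, a contradiction. The derivations are independent, which proves $(D_i)$.

*Step 3: $(D_i)$ implies $(L_i)$, for $0<i<N$.* Choose a finitely generated $F\subset k_i$, over which $k_i$ is algebraic, containing the $\bar m_{\nu,j}$ and large enough for Section 4.4 to apply to the $\bar P_\nu$. Let $m=(\bar m_{\nu,j})_{j\le\deg\bar P_\nu-2}$. By $(D_i)$, Proposition 3 applies to $m$ and gives an orbit $Gc$.

A lift defines a point $b\in B({}^*\mathbb C)$ at which all nonzero elements of $F$ are units of $O_i$. On the open subset of $B$ where $\bar P_\nu\in\Omega_\nu$ for all $\nu$, let $J$ be the vector of the moments $J_{\bar P_\nu}[x^j]$, $j\le\deg\bar P_\nu-2$. Put $\hat J=T^{-1}J$. We claim that, for every lift,

$$\hat J(b)\in\overline{Gc}.\tag{10}$$

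By resolution of singularities, choose a smooth projective variety containing $B$ on which the coefficients of the $\bar P_\nu$ extend to morphisms to $\mathbb P^1$. Let $o$ be the standard part of $b$. The coefficients are finite at $b$, hence regular at $o$.

The critical values of the $\bar P_\nu$ belong to $F$. For each one whose imaginary part is finite at $b$, require that this imaginary part stay within fixed bounds and below the two half-lines. Together with $\bar P_\nu\in\Omega_\nu$, these strict inequalities define an open semialgebraic subset of $B\setminus\{o\}$ whose extension contains $b$. It has finitely many connected components. Let $U$ be the one whose extension contains $b$. On $U$ we have $J=Y\gamma$ for a constant $\gamma\in E$.

Consider the function $\operatorname{dist}(\cdot,o)+\sum1/|\operatorname{Im}\varphi|$, where the sum is over the critical values with infinite imaginary part at $b$. It is infinitesimal at $b$, so its infimum on $U$ is $0$. The curve selection lemma gives an arc $b(s)\in U$, $s>0$, analytic at $s=0$, along which it tends to $0$. The family $\bar P_\nu(b(s))$ satisfies the assumptions of Proposition 2.

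Let $Q$ be a polynomial vanishing on $Gc$. Put $f=f_0\,Q(\hat J)$, where $f_0\in F^\times$ clears denominators at $o$. Since $T^{-1}$ is regular on $B$, we can take $f_0$ nonvanishing on $B$ near $o$. Each partial derivative of $f$, in algebraic local coordinates at $o$, has two descriptions.

- By (3), it is a polynomial in moments of the $\bar P_\nu$ with coefficients regular at $o$. By Lemma 3 it has a limit at $o$ along $U$. This limit is the standard part of its value at $b$.
- Since $\mathrm d\hat J=\alpha\hat J$ with $\alpha$ valued in $\mathfrak g$, it is an $F$-linear combination of functions $\tilde Q(\hat J)$ with $\tilde Q$ vanishing on $Gc$. As $\tilde Q(\hat m)=0$, (8) shows that its value at $b$ lies in $\mathfrak m_i$.

Thus all derivatives of $f(b(s))$ tend to $0$. By Proposition 2, $Q(Y_1(b(s))\gamma)=0$ for small $s$. Apply this to finitely many generators of the ideal of $Gc$. Since $Y_1$ takes values in $G$, we get $\gamma\in\overline{Gc}$, which proves (10).

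It remains to adjust the lift. Let $r=\dim Gc$, and choose a constant linear map $L:E\to\mathbb C^r$ that is injective on the tangent space of the orbit at $\hat m$. By Proposition 3, there are $r$ elements $z=(z_1,\dots,z_r)$ of a transcendence basis of $F$ such that the matrix $H=(LT^{-1}\nabla_{\partial/\partial z_l}m)_{l\le r}$ is invertible over $F$.

Start from any lift $b_0$. Keep the other elements of the basis fixed, and let $z$ vary in a ball around $z(b_0)$ with radius in $\mathfrak m_i$. The resulting lifts $b(z)$ depend holomorphically on $z$, in the sense of the ultrapower. This follows from the implicit function theorem, whose Jacobians are units of $O_i$.

Put $\Xi(z)=L(\hat J-\hat m)(b(z))$. We have $\mathrm d(\hat J-\hat m)=\alpha(\hat J-\hat m)-T^{-1}\nabla m$. By (8), throughout the ball,

$$\Xi\equiv0,\qquad\partial_z\Xi\equiv-H(b_0)\pmod{\mathfrak m_i}.$$

So $z\mapsto z+H(b_0)^{-1}\Xi(z)$ is a contraction of the closed ball of radius $2\|H(b_0)^{-1}\Xi(z(b_0))\|\in\mathfrak m_i$. By transfer of the contraction principle, $\Xi$ has a zero in this ball.

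At the corresponding lift $b$, the vectors $\hat J(b)$ and $\hat m(b)$ lie in $\overline{Gc}$ and have the same image under $L$. They have the same residue, which is a smooth point of $\overline{Gc}$ where $L$ is étale. By the uniqueness part of Hensel's lemma they coincide. The first identity in (3) extends the equality to all moments. This proves $(L_i)$. □

**Proof of Theorem 2.** Consider real polynomials in the coordinates of $\mathbb R^k$ and in functions $M_{d,j}$ composed with affine maps. Their quotients with nowhere vanishing denominators form a geometric family in the sense of (A1). After clearing denominators, it suffices to show that a square system of such polynomials has finitely many nondegenerate zeros.

Suppose not. A sequence of distinct nondegenerate zeros defines a nondegenerate zero $\xi\in{}^*\mathbb R^k\setminus\mathbb R^k$. The system involves finitely many real monic polynomials $P$, with coefficients in $\mathbb R(\xi)$.

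*Step 1: decomposition of the real line.* Fix one such $P$. Choose an integer $M$ such that every critical value with finite imaginary part satisfies $|\operatorname{Im}\varphi|<M-1$. Group these critical values into classes at finite mutual distance. Enclose each class in the interior of a rectangle of finite width spanning the strip $|\operatorname{Im}t|\le M$. The rectangles are disjoint, and the rest of the strip contains no critical value.

Because $P$ is real, $P(\mathbb R)$ lies in the strip. The strip retracts onto the union of its upper edge and the rectangles, and the retraction lifts through $P$. So the class of $\mathbb R$ in $E$ is a sum of at most $d-1$ contours of the following type. Each consists of two lifts of the upper edge, running from the upper right corner of a rectangle to $+\infty$, joined inside one component of the preimage of that rectangle. This component contains a critical point $z_\nu$, since otherwise the contour is trivial.

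Put $\varphi_\nu=P(z_\nu)$. Choose $\rho_\nu$, algebraic over $\mathbb C(\xi)$, so that

$$P_\nu(x)=P(z_\nu+\rho_\nu x)-\varphi_\nu$$

has all coefficients of modulus at most $1$ and one coefficient equal to $1$. Then $\operatorname{st}P_\nu$ has degree at least $2$. As $|P_\nu|$ is large on large ordinary circles, the component lies at finite distance from $0$ in the variable $x$.

Let $x_\pm$ be the standard parts of the starting points of the two lifts. By the choice of $M$, the polynomial $P_\nu$ is admissible, and moving the starting points infinitesimally does not change the valleys reached. Hence

$$\int_{\mathbb R}q\,e^{-P}dx=\sum_\nu e^{-\varphi_\nu}J_{P_\nu}[\rho_\nu\,q(z_\nu+\rho_\nu x)],\qquad\operatorname{Im}\varphi_\nu\text{ finite}.\tag{11}$$

*Step 2: counting.* Let $\mathcal V$ be the $\mathbb Q$-span of all the $\varphi_\nu$ arising from the system. Choose $\psi_1,\dots,\psi_r\in\mathcal V$ forming a basis modulo finite elements, such that each $\varphi_\nu$ is an integer combination of the $\psi_l$ plus a finite $\theta_\nu$. The polynomial $x^2+\theta_\nu$, with $x_\pm=\pm(1+i)$, is admissible. Its moment of order $0$ is $\sqrt\pi e^{-\theta_\nu}$.

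Let $K$ be the algebraic closure of the field generated over $\mathbb C$ by $\xi$, the $e^{\psi_l}$, and the moments of all the $P_\nu$ and $x^2+\theta_\nu$. We claim that $\operatorname{rk}K\ge r+1$.

If $r=0$, this holds because $K\ne\mathbb C$. Let $r\ge1$. The numbers $\log|e^{\psi_l}|=\operatorname{Re}\psi_l$ are independent modulo finite numbers, since the $\operatorname{Im}\psi_l$ are finite. Their span has finitely many archimedean classes. Take an infinite $\psi\in\mathcal V$ in the smallest class. Then $\psi\in K$, and $\log|\psi|$ is infinite but infinitely smaller than $|\psi|$. So it lies outside the span, which proves the claim.

By Proposition 4, there is a nonzero compatible derivation $D$ of $K$ that also satisfies the $r$ linear conditions $De^{\psi_l}=e^{\psi_l}D\psi_l$. Then $De^{-\varphi_\nu}=-e^{-\varphi_\nu}D\varphi_\nu$ for all $\nu$.

*Step 3: conclusion.* Apply $D$ to (11). The terms involving $Dz_\nu$ and $D\rho_\nu$ add up to $e^{-\varphi_\nu}J_{P_\nu}[g'-P_\nu'g]=0$, where $g=(Dz_\nu+xD\rho_\nu)\,q(z_\nu+\rho_\nu x)$. What remains is

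$$D\int_{\mathbb R}x^je^{-P}dx=-\int_{\mathbb R}x^j(DP)\,e^{-P}dx.$$

So $D$ obeys the chain rule for every equation of the system. The Jacobian matrix at $\xi$ is invertible, hence $D\xi=0$. Then $D$ kills all elements algebraic over $\mathbb C(\xi)$. By (4) and the conditions on the $e^{\psi_l}$, it kills all generators of $K$. This contradicts $D\ne0$. □

**Proof of Proposition 5.** Suppose that $\mathbb C(p)$ has transcendence degree $r\ge1$. Let $y_j(s)=\int_{\mathbb R}x^je^{-P_s}$, so that $y=Yc$ with $c=e_0-e_{d/2}$. Let $F$ be a finite extension of $\mathbb C(p,y)$ as in Section 4.4. We bound the dimension of the orbit $G[c]$ in the projective space $\mathbb P(E)$ in two incompatible ways.

*Upper bound.* The derivation $\partial_s$, with values in the field of meromorphic germs, satisfies $\nabla y=0$ and has constants $\mathbb C$. So Proposition 3 applies to $m=y$. The germ is Zariski dense and $y=Yc$ along it, so the orbit given by that proposition is $Gc$.

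A derivation of $F$ vanishing on $\mathbb C(p)$ kills the ratios $y_j/y_0$, so $\nabla_Dy\in Fy$. Thus $\nabla y$ modulo $Fy$ factors through the $r$-dimensional space of derivations of $\mathbb C(p)$. It has a nonzero kernel there, because of $\partial_s$. Hence $\dim G[c]\le r-1$.

*Choice of a curve.* For $b\in B$ and $\varrho\ne0$, put $R(x)=\varrho^{-d}P_b(\varrho x)$. The closure of the set of pairs $(1/\varrho,R)$ is irreducible of dimension $r+1$ and contains $(0,x^d)$. So its slice $1/\varrho=0$ has dimension $r$.

Near a generic point, this slice is smooth and $R'=d\prod(x-z_i)^{\mu_i}$ with fixed multiplicities. Suppose that a tangent vector $\dot R$ moves all critical values at the same speed $\dot v$. Then $\dot R-\dot v$ vanishes to order at least $\mu_i$ at each $z_i$. It has $d-1$ zeros and degree at most $d-2$, so it is zero. As $\dot R(0)=0$, we get $\dot R=0$.

Therefore $r$ differences of critical values are local coordinates on the slice. Choose a point $R_0$ where they are independent over $\mathbb Q$. By curve selection there is a meromorphic germ $b(s)\in B$ along which $R\to R_0$, with $\varrho=s^{-l}$. From now on $s$ is the parameter of this germ, and we use its gradings.

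For $\lambda\in\Lambda$, let $v(\lambda)$ be the coefficient of $s^{-ld}$. The map $v$ sends $\Lambda_0$ onto the set of critical values of $R_0$.

*Lower bound.* If $S$ is a $G$-stable subspace of a sum of tensor powers of $E$, then $YS=TS$. So $S$ is graded, by Proposition 1. By (A4), $G$ therefore contains the torus of maps acting on $E_\lambda$ by $e^{\chi(\lambda)}$, with $\chi:\Lambda\to\mathbb C$ additive. In particular $S_0=\operatorname{span}(Gc)$ is graded, with the same degrees all along a small circle.

We claim that each critical value $v_0$ of $R_0$ equals $v(\lambda)$ for some degree $\lambda$ of $S_0$. Fix the argument of $s$ so that the numbers $\operatorname{Im}(\varrho^dv)$ are distinct for distinct critical values $v$ of $R_0$. Take $s$ small and generic, so that all the points $s_j=se^{2\pi ij/(ld)}$ are regular. They share the same value of $\varrho^d$.

Two lifts through $R_0$ of the half-line $v_0-\varrho^{-d}\mathbb R_+$, issued from one critical point, form a curve $\mathcal C$ that cuts the plane in two. The curve $\varrho(s_j)\mathcal C$ separates the valleys into a nonempty proper cyclic interval $I-j$ and its complement, where $I$ does not depend on $j$.

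On this curve, the polynomial $P_{b(s_j)}$ takes values $\varrho^dv_0-t+o(|\varrho|^d+t)$ with $t\ge0$. On the contours spanning $E_\lambda$, it takes values $\varrho^dv(\lambda)+t'+o(|\varrho|^d)$ with $t'\ge0$. If $v(\lambda)\ne v_0$, these sets of values are disjoint. The coordinates of any element of $E_\lambda$ then sum to zero over $I-j$.

If the claim failed, the same would hold for $c=e_0-e_{d/2}$, for every $j$. So $I$ would be invariant under translation by $d/2$. This is impossible for a nonempty proper cyclic interval, and the claim follows.

The orbit $Gc$ is irreducible and spans $S_0$. A generic element of it thus has a nonzero component in every degree of $S_0$. Its torus orbit in $\mathbb P(E)$ has dimension equal to the rank over $\mathbb Q$ of the differences of these degrees. By the claim and the choice of $R_0$, this rank is at least $r$. So $\dim G[c]\ge r$, a contradiction. □

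**Proof of Theorem 1.** By Section 2.2 we may assume that $w\ge2$, that $d$ is even, and that $V+W$ has positive leading coefficient. After rescaling $x$, the integrals in (2) are values of the $M_{d,j}$. So the sets $\mathcal S(V,W,\sigma)$ form a definable family. By Theorem 2 and (A2), it suffices to show that each has only isolated points.

Rescale so that $\sigma^2=2$ and $V+W$ is monic, and drop the constant term of $P_m$. The equations defining $\mathcal S$ are holomorphic in $m$. Through a nonisolated solution there passes a nonconstant holomorphic germ $m(s)$ of complex solutions.

Let $\tau(s)$ be the shift for which $\tilde P(x)=P_m(x+\tau)-P_m(\tau)$ has no term in $x^{d-1}$. Denote the coefficients of $\tilde P$ by $\tilde p_l$ and its normalized moments by $\tilde m_j$. We show that $\tau$ and all $\tilde m_j$ are algebraic over $\mathbb C(\tilde p)$. Proposition 5 then makes $\tilde P$ constant, hence also $\tau$ and $m$, which is a contradiction.

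*Case 1: $w=d$.* Up to an additive constant,

$$\tilde P(x)-V(x+\tau)=\sum_{j<d}\frac{(-1)^j\tilde m_j}{j!}W^{(j)}(x).$$

This system is triangular. It gives $\tilde m_j$ as a nonzero constant times $V^{(d-j)}(\tau)$, plus a combination with constant coefficients of $\tilde p_{d-j}$ and $\tilde m_0,\dots,\tilde m_{j-1}$. So it suffices to treat $\tau$.

If $V'$ is constant, then $m_1=0$, which fixes the coefficient of $x^{d-1}$ in $P_m$. So $\tau$ is constant. Otherwise $\tilde m_{d-1}$ has degree exactly $\deg V-1\ge1$ in $\tau$, and the earlier moments have smaller degree. The identity $\int\tilde P'e^{-\tilde P}=0$ reads

$$d\,\tilde m_{d-1}+\sum_{l\le d-2}l\,\tilde p_l\,\tilde m_{l-1}=0.$$

This is a nontrivial polynomial equation for $\tau$ over $\mathbb C(\tilde p)$.

*Case 2: $w<d$.* Only the coefficients $p=(p_1,\dots,p_{w-1})$ of $P_m$ vary, so $\tau$ is constant. Moreover $m_j=L_j(p)$ for $1\le j<w$, with $L_j$ affine. Let $y$ be the vector of unnormalized moments, and let $Z$ be the Zariski closure of the germ $(p,[y])$ in $\mathbb C^{w-1}\times\mathbb P^{d-2}$. It is irreducible, and on it

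$$y_j=L_j(p)\,y_0,\qquad1\le j<w.\tag{12}$$

The holomorphic map $\Pi(p,[y])=[Y^{-1}y]$ is constant along the germ. The kernel of its differential is given by the algebraic condition $\mathrm dy-Ay\in\mathbb Cy$. So the smooth points of $Z$ where $\Pi|_Z$ is not an immersion form a Zariski closed subset of the smooth locus. This subset is Zariski dense, hence it is the whole smooth locus. By (A7), no point of $Z$ is isolated in its fiber of $\Pi|_Z$.

Suppose that $y_0=0$ at some point of $Z$. Take a nonconstant holomorphic germ through this point inside its fiber. Along it we can normalize $y=Yc$ with $c\ne0$ constant. Then $p$ is nonconstant, and by (3)

$$\dot y_j=-\sum_{l=1}^{w-1}\dot p_l\,y_{j+l},\qquad j\ge0.$$

By (12), $\dot y_0=-y_0\sum\dot p_lL_l(p)$. So $y_0\equiv0$, and then $y_1,\dots,y_{w-1}$ vanish identically. Let $k\ge w$ be the first index with $y_k\not\equiv0$, and $l$ the last index with $\dot p_l\not\equiv0$. Then $0=\dot y_{k-l}=-\dot p_ly_k$, which is absurd.

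The fibers of $Z\to\mathbb C^{w-1}$ are therefore projective varieties missing a hyperplane, hence finite. So the ratios $y_j/y_0$ are algebraic over $\mathbb C(p)=\mathbb C(\tilde p)$, and so are the $\tilde m_j$. □

**Proof of Corollary 1.** The family $\mathcal S(V,W,\sigma)$ is definable with finite fibers. The free energy is a definable function on it, since $\int u\log u=-\int P_mu-\log\int e^{-P_m}$. Apply the $C^1$ cell decomposition in (A2), with $(V,W)$ as parameters, to this family and to the sets of pairs of solutions whose difference of free energies is positive, zero or negative. □

**Proof of Corollary 2.** The centered stationary distribution is unique, and the log-likelihood is $\mathbf b(\mathbf f)^\top Z-\frac12\mathbf b(\mathbf f)^\top\Psi\,\mathbf b(\mathbf f)$ up to the factor $\sigma^{-2}$ (Genon-Catalot and Larédo (2022), Sections 2-3). Here $\mathbf b(\mathbf f)$ is the vector of drift coefficients, and the vector $Z$ and the matrix $\Psi$ are statistics of the path.

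By (2), this function is definable jointly in $(\mathbf f,\sigma,Z,\Psi)$. Its sets of strict local maxima in $\Theta$ form a definable family of countable sets. By (A2), they are finite and of bounded cardinality. □

## 7. Appendix

We use the following known results.

**(A1)** (Lion (2002), based on Wilkie (1999).) For each $k$, let $\mathcal F_k$ be a ring of analytic functions $\mathbb R^k\to\mathbb R$ containing the affine functions. The family is *geometric* if it is closed under partial derivatives, composition with affine maps, and inversion of nowhere vanishing functions. Suppose in addition that every fiber of every map $\mathbb R^k\to\mathbb R^k$ with components in $\mathcal F_k$ has finitely many points with nonzero Jacobian. Then the family generates an o-minimal structure.

**(A2)** (van den Dries (1998).) In an o-minimal structure, every definable set is a finite union of $C^1$ cells. In a definable family the number of cells is bounded. In particular, an infinite definable set contains an arc, and the finite members of a definable family have bounded cardinality.

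**(A3)** (van der Put and Singer (2003), Chapter 1 and Appendix D.) The Zariski closure of the graph of a fundamental matrix of an integrable linear system is generically a torsor under the differential Galois group. After a finite extension of the base field, the group is connected and the torsor is trivial.

Let $F$ carry a set of derivations with constants $\mathbb C$. A nonzero finitely generated differential $F$-algebra with no nontrivial differential ideal is a domain, and its fraction field has constants $\mathbb C$. This is their Lemma 1.17, whose proof applies to any set of derivations.

**(A4)** (Chevalley; see Borel (1991).) An algebraic subgroup of $GL(E)$ is the stabilizer of a subspace of a finite direct sum of tensor powers of $E$. If $G$ is the smallest algebraic group whose Lie algebra $\mathfrak g$ contains a Lie algebra $\mathfrak h$, then $[\mathfrak g,\mathfrak g]=[\mathfrak h,\mathfrak h]$. For connected $G$, the quotient $G/[G,G]$ is a product of additive and multiplicative groups.

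**(A5)** (Grothendieck (1966).) On a smooth complex affine variety, a closed regular one-form with zero periods is the differential of a regular function.

**(A6)** (Kaplansky (1942).) Consider an algebraically closed field with a real valuation and residue characteristic $0$. Every subfield of its valuation ring extends to a coefficient field $\kappa$, that is, a subfield mapping isomorphically onto the residue field. The valued field embeds over $\kappa$ in $\kappa((t^{\mathbb R}))$.

**(A7)** (See Łojasiewicz (1991).) For a holomorphic map on a complex analytic set, the local dimension of the fibers is upper semicontinuous. Hence, if the set is irreducible and the generic rank is smaller than its dimension, no point is isolated in its fiber.
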